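\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{asp}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\fM}{\mathfrak M}
\newcommand{\cE}{\mathcal E}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\un}{\underline\nu}

\title{Transformers Provably Learn In-Context Policy Improvement\\ from Random Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether a linear self-attention block, trained to imitate SARSA or actor-critic, finds the update rule when it starts from random weights. Liang and Lai (2026) proved convergence from initializations close to the optimal parameter manifold and left the global question open. We prove that gradient flow and constant-step stochastic gradient descent converge exponentially from small random initialization, provided the prompts are sign-symmetric and the value parameter is below an explicit threshold. Random sign flips and resets enforce both conditions on every training distribution covered by the local theorem. For high-dimensional random features we also exclude spurious local minima, so that almost every initialization succeeds. The hypotheses of the local theorem do not suffice by themselves. We give random MDPs with sparse rewards that satisfy all of them, yet on which training from small random weights removes at most a $1/d$ fraction of the loss.
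\end{abstract}

\section{Introduction}
In in-context reinforcement learning (ICRL), a network with frozen weights improves its behavior by reading its own trajectories \citep{laskin}. One explanation is that the forward pass runs a classical algorithm. Suitable attention weights are known to implement temporal-difference learning \citep{wang1}, SARSA and actor-critic \citep{LL}, and soft Q-learning \citep{mo}. Such constructions explain trained models only if training finds them. This raises the following question:
\begin{center}
\emph{When does gradient training from random weights produce\\ a transformer that performs policy improvement?}
\end{center}

The closest work is \citet{LL}. They train one linear-attention head to imitate a SARSA or actor-critic teacher. Their Theorem~3.2 shows that, under richness conditions on the tasks, gradient flow converges exponentially if it starts in a thin tube around the manifold of exact implementations. They leave the global landscape and stochastic optimization open, and they check the richness conditions numerically. \citet{mo} treat discrete-time training for Q-learning under verifiable conditions, but their guarantee is also local.

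We keep the architecture and loss of \citet{LL} and remove the need to start near a solution. The teacher update is the sum of a reward term and a bootstrap term, and both use the same value matrix. If the reward term dominates, it determines the direction in which training leaves the origin. It then holds the value matrix in place while the bootstrap term is learned. Otherwise training can enter a different invariant subspace and stop at a rank-one predictor.

Our contributions are the following.
\begin{itemize}
\item \textbf{Global convergence.} Under an explicit dominance condition, gradient flow from small random initialization converges to an exact implementation of SARSA or actor-critic, after a burn-in of polynomial length (Theorem~\ref{thm:main}). The stochastic training algorithms of \citet{LL} converge linearly as well (Theorem~\ref{thm:sgd}). With a simple augmentation of the prompts, this covers every distribution allowed by their theorem (Corollary~\ref{cor:reset}).
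\item \textbf{Global landscape.} In high dimension, with symmetric and dominant rewards, every non-optimal critical point is a strict saddle (Theorem~\ref{thm:landscape}).
\item \textbf{Success and failure on random MDPs.} For the task generator of \citet{LL}, we prove their richness conditions and identify parameter ranges in which our theorems apply without augmentation (Proposition~\ref{prop:random}). With sparse rewards, the same generator shows that neither dominance nor small initialization can be dropped from Theorem~\ref{thm:main} (Theorem~\ref{thm:fail}).
\end{itemize}
\textbf{Additional related work:} Appendix~\ref{app:related} discusses further literature and the sources of the techniques we use.

\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm of a vector. The symbols $\|\cdot\|$ and $\ip{\cdot,\cdot}$ denote the Frobenius norm and inner product for matrices and parameters, and the $L^2$ norm and inner product for random vectors.

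\subsection{Transformer architecture}
A prompt $H\in\mathbb R^{D\times(n+1)}$ has $n$ transition columns $(x_i,0)$ and one parameter column $(0,\tilde w)$. Here $x_i=(\psi_i,r_{i+1})$ holds features and a reward, and $\tilde w=(1,w)$. The block computes $H+\frac1n\mathbf VH(H^\top\mathbf PH)$ and reads the entries in the position of $w$.

As in \citet[Proposition~3.1 and Lemma~C.1]{LL}, the blocks $\mathbf P_{22}$ and $\bar{\mathbf V}_{22}$ are initialized at zero and remain there. The output then depends only on $\theta=(V,P):=(\bar{\mathbf V}_{21},\mathbf P_{12})$. It equals $w+F(V,P)$, where
\[
F(V,P)=V\hS P\tilde w,\qquad
\hS=\frac1n\sum_{i=0}^{n-1}x_ix_i^\top=\begin{bmatrix}\Sigma&h\\h^\top&\rho\end{bmatrix}.
\]
Thus $h=\frac1n\sum_i\psi_ir_{i+1}$ and $\rho=\frac1n\sum_ir_{i+1}^2$. We split the weights accordingly, with $s$ a scalar:
\[
V=\begin{bmatrix}A&v\end{bmatrix},\qquad P=\begin{bmatrix}p&B\\s&q^\top\end{bmatrix}.
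\]
All six blocks are trained.

\subsection{SARSA and actor-critic}
Both teachers output $w+y$, where
\[
y=F(V^\star,P^\star)=A^\star(h+\Sigma B^\star w),\qquad
V^\star=\begin{bmatrix}A^\star&0\end{bmatrix},\quad P^\star=\begin{bmatrix}0&B^\star\\1&0\end{bmatrix}.
\]
For batch SARSA with features $\phi_i=\phi(s_i,a_i)\in\mathbb R^d$, discount $\gamma$ and step size $\alpha$,
\[
\psi_i=(\phi_i,\gamma\phi_{i+1}),\qquad A^\star=\alpha\begin{bmatrix}I_d&0\end{bmatrix},\qquad B^\star w=(-w,w).
\]
For actor-critic, $w=(w_\pi,w_V)\in\mathbb R^{m+d}$. With score vectors $g_i$ and step sizes $\alpha_\pi,\alpha_V$,
\[
\psi_i=(\phi_V(s_i),\gamma\phi_V(s_{i+1}),\gamma^ig_i),\quad
A^\star\psi_i=(\alpha_\pi\gamma^ig_i,\alpha_V\phi_V(s_i)),\quad B^\star w=(-w_V,w_V,0).
\]
We assume $d,m\ge2$. In both cases,
\begin{equation}\label{eq:teacher}
\|B^\star\|_\op=\sqrt2,\qquad \bar\alpha:=\|A^\star\|\ge\sqrt2\,\|A^\star\|_\op .
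\end{equation}

\subsection{Training}
Algorithms~1 and~2 of \citet{LL} draw independent tasks and run the teacher for $T$ windows on each. Every window gives one prompt and one gradient step of size $\eta$ on $\frac12|F-y|^2$. The prompts do not depend on $\theta$. Averaging over tasks and windows gives the loss and its gradient flow,
\[
\cL(\theta)=\tfrac12\|e\|^2,\qquad e:=F(V,P)-y,\qquad \dot\theta=-\nabla\cL(\theta).
\]
Every point of the optimal manifold $\fM=\{(c^{-1}V^\star,cP^\star):c\ne0\}$ implements the teacher on all prompts. We call $\theta$ \emph{balanced} if $\|V\|=\|P\|$. The two balanced points of $\fM$ are denoted $\pm\theta^\circ$.

\section{Main Results}
\subsection{Transformers can learn the update from random initialization}
\begin{asp}[Richness]\label{asp:rich}\leavevmode
\begin{enumerate}
\item[(1)] \textbf{Boundedness.} The entries of the prompt are almost surely bounded by a constant.
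\item[(2)] \textbf{Nondegeneracy.} The smallest eigenvalue $\mu$ of $\nabla^2\cL(\theta^\circ)$ on the normal space of $\fM$ is positive.
\end{enumerate}
\end{asp}
The richness conditions of \citet{LL} imply Assumption~\ref{asp:rich}; see Step~2 in the proof of their Lemma~C.2 and its actor-critic analogue. For SARSA, those conditions are:
\begin{itemize}
\item boundedness, and positive definite second moments of $\tilde w$ and of $\hS P^\star\tilde w$;
\item $\E[\hS V^{\star\top}V^\star\hS\mid w]\succ0$, uniformly in $w$;
\item the correlation of $F(V^\star,U)$ and $F(W,P^\star)$ is bounded away from $-1$ over directions $(W,U)$ normal to $\fM$.
\end{itemize}

Write $\|P\|_w=\|P\tilde w\|$ and $\sigma^2=\E|w|^2$. Fix $\beta$ such that $\|F(V,P)\|\le\beta\|V\|\|P\|_w$ for all $V,P$. Any almost sure bound on $\|\hS\|_\op$ will do. Let $\nu\in[0,1]$ be the largest number such that
\begin{equation}\label{eq:nu}
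\|Wh+\bar\alpha^{-1}A^\star\Sigma Uw\|\ge\nu\beta\bigl(\|W\|^2+\|Uw\|^2\bigr)^{1/2}
\end{equation}
for all $W,U$ of the shapes of $A,B$. This inverse condition number does not change when $w$ is rescaled.

\begin{asp}[Reward dominance]\label{asp:dom}\leavevmode
\begin{enumerate}
\item[(1)] \textbf{Sign symmetry.} The law of the prompt is unchanged when $w$ and all $\psi_i$ are negated together.
\item[(2)] \textbf{Small value parameter.} $\sigma\le\nu^2/50$.
\end{enumerate}
\end{asp}
Negating the features and $w$ changes neither the value estimates nor the policy, so (1) places no restriction on the MDP. Neither condition requires independence between $w$, the rewards and the trajectory.

\begin{thm}[Global convergence to the optimal parameter manifold]\label{thm:main}
Suppose Assumptions~\ref{asp:rich} and~\ref{asp:dom} hold, and let $\delta\in(0,1)$. The largest eigenvalue $\lambda_1$ of $-\nabla^2\cL(0)$ is at least $0.97\,\bar\alpha\beta^2\nu^2$. There is a time $T_\star$, bounded by a universal polynomial in $D,\delta^{-1},\nu^{-1},\mu^{-1},\bar\alpha^{\pm1},\beta^{\pm1}$, with the following property.

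Let $\theta(0)$ have independent $\mathcal N(0,\varepsilon^2)$ entries, where $0<\varepsilon\le e^{-T_\star}$. With probability at least $1-\delta$, gradient flow converges to a point $\theta(\infty)\in\fM$, and for all $t\ge t_\varepsilon:=\lambda_1^{-1}\log(1/\varepsilon)+T_\star$,
\[
\cL(\theta(t))\le\cL(0)\,e^{-\mu(t-t_\varepsilon)},\qquad
\|\theta(t)-\theta(\infty)\|\le2\sqrt{\cL(\theta(t))/\mu}.
\]
Here $\cL(0)$ is the loss at zero weights.
\end{thm}
The proof has three stages. First, the flow leaves the origin along a direction in the invariant subspace $\{v=0,p=0,q=0\}$. Second, inside that subspace the function $\sqrt{2\cL}+2\|B\|^2$ decreases until the loss is small, which keeps $B$ from overtaking $s$. Third, a Polyak--\L{}ojasiewicz (PL) inequality holds on a region large enough to contain the remaining motion of $B$. The proof is in Appendix~\ref{app:main}.

\begin{thm}[Stochastic training]\label{thm:sgd}
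In the setting of Theorem~\ref{thm:main}, let $\theta_j$ be the iterate of the stochastic algorithm after $j$ tasks. For each $\varepsilon\le e^{-T_\star}$ there are $\eta_0,C>0$ such that the following holds for every constant step size $0<\eta\le\eta_0$. With probability at least $1-2\delta$, the iterates converge to a point of $\fM$ and $\cL(\theta_j)\le Ce^{-\mu\eta Tj/2}$ for all $j$.
\end{thm}
The proof is in Appendix~\ref{app:sgd}. It allows arbitrary dependence among the windows of one task.

\subsection{Resets make every rich distribution trainable}
Given a training distribution and $\chi\in(0,\frac12]$, modify each prompt as follows.
\begin{enumerate}
\item Multiply $w$ and all $\psi_i$ by one fair random sign.
\item With probability $1-\chi$, \emph{reset} the prompt: put $w=0$ and add an independent fair sign $\pm1$ to each reward.
\item Label the resulting prompt with the teacher formula $y=F(V^\star,P^\star)$.
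\end{enumerate}
This needs no further interaction with the environment. Let $\beta$ bound $\|\hS\|_\op$ almost surely on the modified prompts, and let $\kappa_h=\lambda_{\min}(\E[hh^\top\mid\text{reset}])$. Under the original distribution, define
\[
\kappa_B=\min_{U\ne0}\frac{\|A^\star\Sigma Uw\|^2}{\bar\alpha^2\|Uw\|^2},\qquad \sigma_0^2=\E|w|^2 .
\]

\begin{cor}[Global convergence under richness alone]\label{cor:reset}
Suppose the original distribution satisfies Assumption~\ref{asp:rich}. Then $\nu_0:=\sqrt{\kappa_h\kappa_B}/(3\beta^2)$ is positive. If $0<\chi\le\min\{\frac12,\nu_0^4/(2500\sigma_0^2)\}$, then Theorems~\ref{thm:main} and~\ref{thm:sgd} apply to training on the modified prompts. In particular, the limit has zero loss on the original distribution.
\end{cor}
The proof is in Appendix~\ref{app:reset}. The reward noise serves only to make $\kappa_h$ positive, and can be omitted when $\E[hh^\top]\succ0$.

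\subsection{The landscape in high dimension}
For SARSA, $\|A^\star\|_\op/\bar\alpha=d^{-1/2}$. When this ratio is small, the scale of the initialization no longer matters.

\begin{thm}[No spurious local minima]\label{thm:landscape}
Suppose Assumptions~\ref{asp:rich} and~\ref{asp:dom}(1) hold, and the law of the prompt is also unchanged when all rewards are negated. Suppose that, for some $\un\in(0,1]$,
\[
\|F(V,P)\|\ge\un\beta\|V\|\|P\|_w\ \text{ for all }V,P,\qquad
\max\{\|A^\star\|_\op/\bar\alpha,\ \sigma\}\le\un^6/200 .
\]
Then the Hessian has a negative eigenvalue at every critical point outside $\fM$. From Lebesgue-almost every initialization, gradient flow converges exponentially to a point of $\fM$.
\end{thm}
The proof is in Appendix~\ref{app:landscape}.

\subsection{Success and failure on random MDPs}\label{sec:random}
We now consider the SARSA task generator of \citet[Section~4.1]{LL}, with its scales left free.
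\begin{itemize}
\item The state and action spaces are finite, with at least three states, and $\gamma\in(0,1)$.
\item The initial law and the transition rows are independent $\mathrm{Dirichlet}(1,\dots,1)$ vectors.
\item The entries of the features $\phi(s,a)$ and the base rewards $\bar r(a,s')$ are independent $\mathrm{Unif}(-1,1)$.
\item The reward is $\zeta\bar r$. The amplitude $\zeta$ is drawn once per task, and equals $M>0$ with probability $\pi>0$ and $0$ otherwise.
\item The entries of $w^{(0)}$ are independent $\mathrm{Unif}(-\omega,\omega)$, and the policy is $\epsilon$-greedy with $\epsilon>0$.
\end{itemize}
Their experiments use $\pi=M=\omega=1$.

\begin{prop}[Random MDPs]\label{prop:random}
Fix the state and action spaces and $n,\gamma,\epsilon,\pi,M$.
\begin{enumerate}
\item[(i)] If $T=1$, the richness conditions of \citet{LL} hold for all $d\ge2$ and $\omega>0$.
\item[(ii)] For all $d\ge2$ and $T\ge1$ there is $\omega_0>0$ such that Assumptions~\ref{asp:rich} and~\ref{asp:dom} hold whenever $\alpha\le\omega\le\omega_0$. If $T=1$, then $\alpha$ may be arbitrary.
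\item[(iii)] If $T=1$, there are $d_0,c_0>0$, independent of $d$, such that Theorem~\ref{thm:landscape} applies whenever $d\ge d_0$ and $\omega\sqrt d\le c_0$.
\end{enumerate}
\end{prop}
The condition on $\omega$ in (iii) asks that the initial action values have standard deviation below a constant independent of $d$. The proof is in Appendix~\ref{app:random}.

\begin{thm}[Richness does not imply global convergence]\label{thm:fail}
Let $T=1$. For any state and action spaces and any $d,n,\gamma,\epsilon,\alpha$ as above, there are $\pi,M,\bar\omega>0$ such that the following hold.
\begin{enumerate}
\item[(i)] For every $\omega\in(0,\bar\omega]$, the loss has non-global local minima, and on a nonempty open set of initializations
\begin{equation}\label{eq:stuck}
\cL(\theta(t))\ge(1-1/d)\,\cL(0)\quad\text{for all }t\ge0.
\end{equation}
\item[(ii)] If $\omega=\bar\omega$ and $\theta(0)$ has independent $\mathcal N(0,\varepsilon^2)$ entries, then \eqref{eq:stuck} holds with probability tending to one as $\varepsilon\to0$.
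\end{enumerate}
\end{thm}
These distributions are rich and sign-symmetric. Part~(ii) therefore shows that Assumption~\ref{asp:dom}(2) cannot be removed from Theorem~\ref{thm:main}. Part~(i), applied with $\omega\le\omega_0$, shows that its small initialization cannot be replaced by almost every initialization. On one fixed family of MDPs, changing only the scale of $w$ turns success into failure. The proof is in Appendix~\ref{app:fail}.

\section{Conclusion}
A single linear-attention head learns SARSA and actor-critic from small random weights when the prompts are sign-symmetric and the reward term dominates. Sign flips and resets bring every rich training distribution into this regime. Richness alone guarantees only local convergence, since training can otherwise stop at a predictor that removes little of the loss.

\subsection{Limitations}
The threshold $\nu^2/50$ is sufficient, and we do not claim that it is sharp. Without resets, our results do not certify the particular scales used in the experiments of \citet{LL}. In Theorem~\ref{thm:main} the training time is polynomial, but the initialization scale is exponentially small. We do not bound $\eta_0^{-1}$ polynomially. Like \citet{LL}, we use linear attention and initialize $\mathbf P_{22}$ and $\bar{\mathbf V}_{22}$ at zero.

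\begin{thebibliography}{99}
\bibitem[Du et al.(2018)]{du} S.~Du, W.~Hu, J.~Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
\bibitem[Ge et al.(2017)]{ge} R.~Ge, C.~Jin, Y.~Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. ICML, 2017.
\bibitem[Goel et al.(2026)]{goel} G.~Goel, M.~Soltanolkotabi, P.~Bartlett. Training dynamics of softmax self-attention: fast global convergence via preconditioning. arXiv:2603.01514.
\bibitem[Laskin et al.(2023)]{laskin} M.~Laskin et al. In-context reinforcement learning with algorithm distillation. ICLR, 2023.
\bibitem[Lee et al.(2019)]{lee} J.~Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~Jordan, B.~Recht. First-order methods almost always avoid strict saddle points. Math.\ Program.\ 176, 2019.
\bibitem[Li et al.(2021)]{li} Z.~Li, Y.~Luo, K.~Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.
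\bibitem[Liang and Lai(2026)]{LL} H.~Liang, L.~Lai. Transformers provably implement in-context reinforcement learning with policy improvement. arXiv:2605.05755.
\bibitem[Liu et al.(2023)]{liu} C.~Liu, D.~Drusvyatskiy, M.~Belkin, D.~Davis, Y.-A.~Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. arXiv:2306.02601.
\bibitem[\L{}ojasiewicz(1984)]{loj} S.~\L{}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. Seminari di Geometria 1982--1983, Bologna, 1984.
\bibitem[Mo et al.(2026)]{mo} Y.~Mo, Y.~Zhao, F.~Kong. From policy evaluation to off-policy control: provable emergence of in-context Q-learning. arXiv:2610.18057.
\bibitem[St\"oger and Soltanolkotabi(2021)]{stoger} D.~St\"oger, M.~Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS, 2021.
\bibitem[Wang et al.(2025a)]{wang1} J.~Wang, E.~Blaser, H.~Daneshmand, S.~Zhang. Transformers can learn temporal difference methods for in-context reinforcement learning. ICLR, 2025.
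\bibitem[Wang et al.(2025b)]{wang2} J.~Wang, R.~Chandra, S.~Zhang. Towards provable emergence of in-context reinforcement learning. NeurIPS, 2025.
\bibitem[Xie et al.(2026a)]{xie1} Z.~Xie, X.~Liu, R.~Chandra, S.~Zhang. Convergence and emergence of in-context reinforcement learning with chain of thought. arXiv:2605.07123.
\bibitem[Xie et al.(2026b)]{xie2} Z.~Xie et al. Beyond linear attention: softmax transformers implement in-context reinforcement learning. arXiv:2605.07333.
\bibitem[Zhang et al.(2024)]{zfb} R.~Zhang, S.~Frei, P.~Bartlett. Trained transformers learn linear models in-context. JMLR 25, 2024.
\end{thebibliography}

\appendix
\section{Additional Related Works}\label{app:related}
\paragraph{In-context reinforcement learning.}
\citet{wang2} and \citet{xie1,xie2} show that weights implementing temporal-difference policy evaluation are global minimizers of pretraining losses. We address the separate question of whether training reaches a global minimizer.

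\paragraph{Training dynamics.}
\citet{zfb} prove global convergence for in-context linear regression with Gaussian data, from a balanced initialization whose cross blocks vanish. The subspace $\cE_+$ below is the analogue of their invariant set. Here the cross blocks start at random, and the trajectory depends on the query through the policy. \citet{goel} obtain global convergence for softmax attention in regression using preconditioning.

\paragraph{Techniques.}
Conservation of balance is standard \citep{du}. Comparison with the trajectory that leaves the origin along the top eigenvector follows \citet{li}; see also \citet{stoger}. Testing the Hessian in the direction of the teacher is a common device in low-rank recovery \citep{ge}. The stopping argument in Appendix~\ref{app:sgd} is of the kind used by \citet{liu}. Lemma~\ref{lem:local} is a variant of the local PL lemma of \citet{LL}.

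\section{Supporting Lemmas}
\paragraph{Normalization.}
Replace $\hS,V^\star,\theta,t$ by $\hS/\beta$, $V^\star/\bar\alpha$, $\theta/\sqrt{\bar\alpha}$, $\bar\alpha\beta^2t$. This maps gradient flows to gradient flows, preserves $\nu,\un,\sigma$, and divides $\mu$ and $\lambda_1$ by $\bar\alpha\beta^2$. In Lemmas~\ref{lem:local}--\ref{lem:plus} and the proofs of Theorems~\ref{thm:main}--\ref{thm:landscape}, we therefore take $\bar\alpha=\beta=1$. Sign symmetry gives $\E w=0$, so for $\sigma\le1$,
\begin{equation}\label{eq:upper}
\|F(V,P)\|\le\|V\|\|P\|_w\le\|V\|\|P\|.
\end{equation}
We write $P_0$ for the matrix $P$ with $s=1$ and all other entries zero.

\paragraph{Basic facts.}
The flow exists for all $t\ge0$, because Cauchy--Schwarz gives
\begin{equation}\label{eq:move}
\|\theta(t'+t)-\theta(t')\|\le\sqrt{t\,\cL(\theta(t'))}.
\end{equation}
It conserves $\|V\|^2-\|P\|^2$, because $\ip{\nabla_V\cL,V}=\ip{e,F}=\ip{\nabla_P\cL,P}$. If $\|\nabla\cL\|^2\ge\mu'\cL$ along the flow on $[t',t]$, then $\frac d{dt}\sqrt\cL\le-\frac12\sqrt{\mu'}\|\dot\theta\|$, and
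\begin{equation}\label{eq:PL}
\cL(\theta(t))\le e^{-\mu'(t-t')}\cL(\theta(t')),\qquad\int_{t'}^t\|\dot\theta\|\le2\sqrt{\cL(\theta(t'))/\mu'}.
\end{equation}

\paragraph{Invariant subspaces.}
Expand $F=f_++f_-+f_\times$, where
\[
f_+=A(sh+\Sigma Bw),\quad f_-=v(h^\top p+\rho q^\top w),\quad
f_\times=A(\Sigma p+hq^\top w)+v(s\rho+h^\top Bw).
\]
The sign symmetry negates $f_+$, $f_-$ and $y$, and fixes $f_\times$. Hence
\begin{equation}\label{eq:parity}
\cL=\tfrac12\|f_++f_--y\|^2+\tfrac12\|f_\times\|^2 .
\end{equation}
This is even in $(A,s,B)$ and even in $(v,p,q)$. So the subspaces $\cE_+=\{(v,p,q)=0\}$ and $\cE_-=\{(A,s,B)=0\}$ are invariant under the flow and under $\nabla^2\cL(0)$. On $\cE_+$ we define
\[
\Psi(\theta)=\|y\|-\|e\|-2\|B\|^2 .
\]

\begin{lemma}[Local PL inequality]\label{lem:local}
Suppose Assumption~\ref{asp:rich} and \eqref{eq:upper} hold. Within distance $R:=\sqrt\mu/40$ of $\pm\theta^\circ$,
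\[
\|\nabla\cL\|^2\ge\mu\cL,\qquad\dist(\theta,\fM)^2\le3\cL/\mu .
\]
Moreover, $\kappa:=\lambda_{\min}(\E ww^\top)\ge\mu/\|P^\star\|$.
\end{lemma}

\begin{lemma}[Escape from the origin]\label{lem:escape}
Suppose $\|F(V,P)\|\le\|V\|\|P\|$. Let $\Pi$ project onto the eigenspace of $-\nabla^2\cL(0)$ for its largest eigenvalue $\lambda_1>0$. Let $\lambda_2\in[0,\lambda_1)$ bound the other eigenvalues from above. Suppose $0<\|\theta(0)\|\le R_0\le\sqrt{\lambda_1/3}$, and let $\bar\theta$ be the flow started at $\Pi\theta(0)$. Put
\[
t_0=\lambda_1^{-1}\log\frac{R_0}{\|\theta(0)\|},\qquad z=R_0\frac{\Pi\theta(0)}{\|\theta(0)\|}.
\]
Then $\bar\theta$ is balanced, $\|\bar\theta(t_0)\|\le\|z\|$, and
\[
\|\bar\theta(t_0)-z\|\le\frac{\|z\|^3}{4\lambda_1},\qquad
\|\theta(t_0)-\bar\theta(t_0)\|\le2R_0\Bigl(\frac{\|\theta(0)\|}{R_0}\Bigr)^{1-\lambda_2/\lambda_1}.
\]
\end{lemma}

\begin{lemma}[The escape direction]\label{lem:top}
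Under Assumptions~\ref{asp:rich} and~\ref{asp:dom}, the eigenvalue $\lambda_1$ is simple and its eigenvector lies in $\cE_+$. We have $0.97\nu^2\le\lambda_1\le1.01$, and $\lambda_2$ can be chosen with $1-\lambda_2/\lambda_1\ge\nu^4/5$. Every top eigenvector $z$ with $\|z\|^2\le\lambda_1$ satisfies $\Psi(z)\ge\nu\|z\|^2/6$.
\end{lemma}

\begin{lemma}[Convergence in $\cE_+$]\label{lem:plus}
Under Assumptions~\ref{asp:rich} and~\ref{asp:dom}, let $\theta(0)\in\cE_+$ be balanced with $\Psi_0:=\Psi(\theta(0))>0$. Put $t_1=64\nu^{-4}\log(2/\Psi_0)$. Then, for one choice of sign and all $t\ge t_1$,
\[
\|\theta(t)\mp\theta^\circ\|\le\kappa^{-1/2}e^{-\kappa\nu^2(t-t_1)/4}.
\]
\end{lemma}

\begin{lemma}[Excitation of random MDPs]\label{lem:excite}
Consider the generator of Section~\ref{sec:random} with $T=1$. There are $c,C>0$, independent of $d$ and $\omega$, such that:
\begin{enumerate}
\item[(a)] $\E[\ip{N,\hS}^2\mid w]\ge c\|N\|^2$ for every symmetric matrix $N$, where $\ip{N,\hS}=\operatorname{tr}(N\hS)$;
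\item[(b)] $c\|V\|^2|z|^2\le\E[|V\hS z|^2\mid w]\le C\|V\|^2|z|^2$ for every matrix $V$ and vector $z$;
\item[(c)] if $P'\neq0$ and $F(W,P')+F(V^\star,U)=0$ almost surely, then $(W,U)=t(V^\star,-P')$ for some $t\in\mathbb R$.
\end{enumerate}
\end{lemma}

\section{Proof of Supporting Lemmas}
\subsection{Proof of Lemma~\ref{lem:local}}
\begin{proof}
Write $\theta^\circ=(V^\circ,P^\circ)$ and $b=\|V^\circ\|=\|P^\circ\|=\|P^\star\|^{1/2}$. By \eqref{eq:upper}, $\mu\le2b^2$, so $R\le b/28$. Given $\theta$ within distance $R$ of $\theta^\circ$, put
\[
c=\bigl(\ip{P,P^\circ}/\ip{V,V^\circ}\bigr)^{1/2},\qquad W=cV-V^\circ,\qquad U=c^{-1}P-P^\circ .
\]
Then $(W,U)$ is orthogonal to the tangent $(V^\circ,-P^\circ)$. Also $|c^{\pm1}-1|\le2R/b$, so $\varrho:=\|(W,U)\|\le4R=\sqrt\mu/10$. We have
\[
e=F(W,P^\circ)+F(V^\circ,U)+F(W,U).
\]
The first two terms together have norm at least $\sqrt\mu\varrho$. The last has norm at most $\varrho^2/2\le\sqrt\mu\varrho/20$. Thus $\|e\|\ge0.95\sqrt\mu\varrho$.

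Let $\Delta=(c^{-1}W,cU)$. Then $\theta-\Delta\in\fM$ and $\|\Delta\|\le1.1\varrho\le1.16\|e\|/\sqrt\mu$, which gives the distance bound. Moreover,
\[
\ip{\nabla\cL,\Delta}=\ip{e,e+F(W,U)}\ge\tfrac{18}{19}\|e\|^2 .
\]
Hence $\|\nabla\cL\|\ge0.8\sqrt\mu\|e\|$, which gives the PL inequality. The case of $-\theta^\circ$ is symmetric.

Finally, let $U$ consist of a unit $q$-block only. Then $(0,U)$ is normal to $\fM$, so $\mu\le\|F(V^\circ,U)\|^2\le b^2\,\E(q^\top w)^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:escape}}
\begin{proof}
Define the linear map $K$ by $\ip{KV,P}=\ip{F(V,P),y}$. The flow is $\dot\theta=J\theta-N(\theta)$, where
\[
J(V,P)=(K^\top P,KV),\qquad N=\nabla\tfrac12\|F\|^2 .
\]
Here $J=-\nabla^2\cL(0)$, and its eigenvectors with nonzero eigenvalue are balanced. Bilinearity gives
\[
\ip{N(\theta),\theta}=2\|F\|^2\ge0,\qquad\|N(\theta)\|\le\tfrac12\|\theta\|^3,\qquad\|\nabla N(\theta)\|_\op\le\tfrac32\|\theta\|^2 .
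\]
By the first relation, every trajectory satisfies $\|\theta(t)\|\le e^{\lambda_1t}\|\theta(0)\|$. Since $z=e^{\lambda_1t_0}\bar\theta(0)$, variation of constants yields
\[
\|\bar\theta(t_0)-z\|\le\tfrac12\|\bar\theta(0)\|^3\int_0^{t_0}e^{\lambda_1(t_0-\tau)+3\lambda_1\tau}d\tau\le\frac{\|z\|^3}{4\lambda_1}.
\]
Let $X=\sup_{t\le t_0}e^{-\lambda_2t}\|\theta(t)-\bar\theta(t)\|$. The initial difference is annihilated by $\Pi$. So for $t\le t_0$,
\[
\|\theta(t)-\bar\theta(t)\|\le e^{\lambda_2t}\|\theta(0)\|+\tfrac32X\|\theta(0)\|^2\int_0^te^{\lambda_1(t-\tau)+(2\lambda_1+\lambda_2)\tau}d\tau .
\]
Thus $X\le\|\theta(0)\|+\frac{3R_0^2}{2\lambda_1}X$, and $X\le2\|\theta(0)\|$. Evaluating at $t_0$ proves the last claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:top}}
\begin{proof}
By \eqref{eq:nu} and \eqref{eq:upper}, $\nu\le\|y\|\le1.01$ and $\Gamma:=\E hh^\top\succeq\nu^2I$. With $K$ as above, $\lambda_1=\|K\|_\op\le\|y\|$, and
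\begin{equation}\label{eq:l1}
\lambda_1\ge\ip{A^\star h,y}\ge\|y\|\bigl(\|y\|-\sqrt2\sigma\bigr)\ge0.97\nu\|y\|.
\end{equation}
Let $G=\E yh^\top$. Sign symmetry gives
\[
\|KV\|^2=\ip{A,G}^2+|G^\top v|^2+\|K'V\|^2,
\]
where $K'V$ collects the $B$- and $q$-blocks of $KV$. By \eqref{eq:upper}, $\|K'\|_\op\le\sigma\|y\|$. Hence $\lambda_1\ge\|G\|$, while on the hyperplane $\ip{A,G}=0$ the norm of $K$ is at most
\[
\lambda_2:=\bigl(\|G\|_\op^2+\sigma^2\|y\|^2\bigr)^{1/2}.
\]

The distance from $G$ to the matrices of rank at most one is $(\|G\|^2-\|G\|_\op^2)^{1/2}$. By \eqref{eq:teacher}, the corresponding distance is at least $1/\sqrt2$ for $A^\star$, and so at least $\nu^2/\sqrt2$ for $A^\star\Gamma$. Also,
\[
\|G-A^\star\Gamma\|=\sup_{\|W\|=1}\ip{Wh,A^\star\Sigma B^\star w}\le\sqrt2\sigma .
\]
Therefore
\[
\lambda_1^2-\lambda_2^2\ge\bigl(\nu^2/\sqrt2-\sqrt2\sigma\bigr)^2-\sigma^2\|y\|^2\ge0.45\nu^4 .
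\]
By the min-max principle, $\lambda_1$ is simple and $\lambda_2$ bounds the other eigenvalues. The gap bound follows from $\lambda_1\le1.01$. The hyperplane contains $\{A=0\}$, so the top eigenvector is not in $\cE_-$. It therefore lies in $\cE_+$.

Write $z=\varrho(V_1,P_1)$ with $\|V_1\|=\|P_1\|=1$. From $\lambda_1P_1=KV_1$ and \eqref{eq:l1}, the $B$-block of $P_1$ has norm at most $\sigma\|y\|/\lambda_1\le\nu/48$. At $z$,
\[
\|y\|-\|e\|\ge\frac{\|y\|^2-\|e\|^2}{2\|y\|}\ge\frac{2\lambda_1\varrho^2-\varrho^4}{2\|y\|}\ge0.48\nu\varrho^2 .
\]
Hence $\Psi(z)\ge\nu\varrho^2/3=\nu\|z\|^2/6$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:plus}}
\begin{proof}
The trajectory stays in $\cE_+$ and satisfies $\|A\|^2=s^2+\|B\|^2$. Whenever $s\ne0$, put
\[
Z=B/s,\qquad W=sA-A^\star,\qquad U=Z-B^\star,\qquad\varrho^2=\|W\|^2+\|Uw\|^2 .
\]
By \eqref{eq:nu} and \eqref{eq:upper},
\begin{equation}\label{eq:res}
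e=Wh+A^\star\Sigma Uw+W\Sigma Zw,\qquad\|e\|\ge(\nu-\|Zw\|)\,\varrho .
\end{equation}

\paragraph{Step 1: Reaching a small loss.}
Suppose $\Psi>0$ and $\|e\|\ge\nu^2/8$. Then
\[
\Psi+2\|B\|^2=\|y\|-\|e\|\le\|F\|\le s^2+\|B\|^2 .
\]
Hence $\Psi\le s^2$, $\|B\|<|s|$ and $\|A\|\le\sqrt2|s|$. It follows that $\|Zw\|\le\sigma$ and $\|Uw\|\le(1+\sqrt2)\sigma\le0.4\|e\|$. By \eqref{eq:res},
\[
s^{-1}\ip{\nabla_A\cL,W}=\ip{e,e-A^\star\Sigma Uw}\ge0.6\|e\|^2,\qquad\|W\|\le\frac{\|e\|}{0.98\nu}.
\]
So $\|\nabla_A\cL\|\ge\nu|s|\|e\|/2$. Consequently,
\begin{align*}
-\frac d{dt}\|e\|&=\frac{\|\nabla\cL\|^2}{\|e\|}\ge\tfrac14\nu^2s^2\|e\|,\\
\frac d{dt}\,2\|B\|^2&=-4\ip{e,A\Sigma Bw}\le4\sqrt2\,\sigma s^2\|e\|\le\tfrac18\nu^2s^2\|e\|.
\end{align*}
Thus $\dot\Psi\ge\frac18\nu^2s^2\|e\|\ge\nu^4\Psi/64$. In particular, $\Psi$ stays positive as long as $\|e\|\ge\nu^2/8$. Since $\Psi\le\|y\|<2$, there is a time $t'\le t_1$ at which $\|e\|\le\nu^2/8$ and $\Psi>0$. At that time $s\neq0$ and $\|Zw\|\le\sigma$.

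\paragraph{Step 2: An invariant region.}
For $t\ge t'$ we have $\|e\|\le\nu^2/8$. While $s\ne0$ and $\|Zw\|\le\nu/4$, \eqref{eq:res} gives
\[
\varrho\le\frac{4\|e\|}{3\nu}\le\frac\nu6,\qquad\|Zw\|\le\varrho+\sqrt2\sigma<\frac\nu5 .
\]
Balance gives $s^2\sqrt{1+\|Z\|^2}=\|A^\star+W\|\in[\frac56,\frac76]$. Since $\|Z\|\le1/(4\sqrt\kappa)$ and $\kappa\le\sigma^2\le1/2500$, this implies $\kappa\le s^2\le\frac76$. By continuity, these bounds hold for all $t\ge t'$.

\paragraph{Step 3: A PL inequality on this region.}
Let $\Delta\in\cE_+$ have $A$-block $W/s$, $B$-block $sU$ and zero $s$-entry. The derivative of $F$ along $\Delta$ is
\[
W(h+\Sigma Zw)+(A^\star+W)\Sigma Uw=e+W\Sigma Uw .
\]
We have $\|W\Sigma Uw\|\le\varrho^2/2\le\|e\|/9$, so $\ip{\nabla\cL,\Delta}\ge\frac89\|e\|^2$. Also,
\[
\|\Delta\|^2\le\frac{7\varrho^2}{6\kappa}\le\frac{2.1\|e\|^2}{\kappa\nu^2}.
\]
Hence $\|\nabla\cL\|^2\ge\frac12\kappa\nu^2\cL$. By \eqref{eq:PL}, the trajectory converges, with the stated bound on the distance to its limit. The limit is balanced and has $s\ne0$ and $W=U=0$. It is therefore $\pm\theta^\circ$.
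\end{proof}

\subsection{Proof of Lemma~\ref{lem:excite}}
\begin{proof}
(a) Consider the path that visits the states $1,2,3,3,\dots$ and always takes one fixed action. Given $\phi$, $\bar r$ and $w$, the probability that $\zeta=M$ and this path occurs is bounded below. The bound depends only on $n,\epsilon,\pi$ and the numbers of states and actions.

On this event, $n\ip{N,\hS}=\xi^\top\tilde N\xi$, where $\xi$ lists the entries of $\phi$ and $\bar r$, and $\tilde N$ is symmetric. For independent $\mathrm{Unif}(-1,1)$ entries,
\[
\E(\xi^\top\tilde N\xi)^2\ge\operatorname{Var}(\xi^\top\tilde N\xi)=\tfrac4{45}\sum_i\tilde N_{ii}^2+\tfrac29\sum_{i\ne j}\tilde N_{ij}^2\ge\tfrac4{45}\|\tilde N\|^2 .
\]
Let $\Lambda=\operatorname{diag}(I_d,\gamma I_d,M)$, and let $N_{11}$ be the leading $d\times d$ block of $N$. The principal submatrix of $\tilde N$ for $(\phi_0,\phi_1,\bar r_1)$ is $\Lambda N\Lambda+\operatorname{diag}(0,N_{11},0)$, with the second term absent if $n=1$. Its leading block is $N_{11}$. Thus $\|\Lambda N\Lambda\|\le2\|\tilde N\|$, which proves (a).

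(b) It suffices to treat one row $u^\top$ of $V$. For the lower bound, apply (a) to $N=(uz^\top+zu^\top)/2$, which has $\|N\|^2\ge|u|^2|z|^2/2$, and decrease $c$.

For the upper bound, fix a path and a value of $\zeta$. Each $u^\top x_i$ is then a linear form in $\xi$ with coefficient norm at most $\max\{\sqrt2,M\}|u|$. Its fourth moment is at most $C'|u|^4$, with $C'$ independent of $d$, and the same holds for $z^\top x_i$. Apply Cauchy--Schwarz and sum over the finitely many paths.

(c) Each coordinate of the given expression is $\ip{N_w,\hS}$, with $N_w$ symmetric and affine in $w$. By (a), $N_w$ vanishes for almost every $w$ in a cube, and so for all $w$. Hence $WSP'+V^\star SU=0$ for every symmetric $S$.

Taking $S=xx^\top$ shows that $Wx$ is a multiple of $V^\star x$ whenever $P'^\top x\ne0$. So the rows satisfy the polynomial identities $(W_jx)(V_l^\star x)=(W_lx)(V_j^\star x)$. The rows of $V^\star$ are linearly independent and $d\ge2$. Unique factorization therefore gives $W=tV^\star$. Then $V^\star S(U+tP')=0$ for every symmetric $S$, so $U=-tP'$.
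\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Below, ``polynomial'' means bounded by a universal polynomial in the parameters listed in the theorem. No such bound depends on $\varepsilon$. The lower bound on $\lambda_1$ is part of Lemma~\ref{lem:top}.

\paragraph{Step 1: Escape.}
Write $\theta(0)=\varepsilon\xi$. The dimension of $\xi$ is at most $2D^2$. By the Gaussian density bound and Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\|\Pi\xi\|\ge\delta/2,\qquad\|\xi\|^2\le4D^2/\delta .
\end{equation}
We work on this event. Apply Lemma~\ref{lem:escape} with $R_0^2=\nu\lambda_1/15$, taking $\varepsilon$ small enough that $\|\theta(0)\|\le R_0$. Then $\|z\|^{-1}$ is polynomial, and $t_0\le\lambda_1^{-1}\log(2/(\varepsilon\delta))$.

By Lemma~\ref{lem:top}, $\bar\theta$ lies in $\cE_+$. The function $\Psi$ is $5\|z\|$-Lipschitz on the ball of radius $\|z\|$. Therefore
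\[
\Psi(\bar\theta(t_0))\ge\frac{\nu\|z\|^2}6-\frac{5\|z\|^4}{4\lambda_1}\ge\frac{\nu\|z\|^2}{12}.
\]

\paragraph{Step 2: Following the reference trajectory.}
Choose $R_1$, with $R_1^{-1}$ polynomial, so that every point within distance $2R_1$ of $\pm\theta^\circ$ satisfies
\begin{equation}\label{eq:R1}
\cL\le\cL(0),\qquad2R_1+2\sqrt{\cL/\mu}\le R/2 .
\end{equation}
This is possible because $\cL(0)\ge\nu^2/2$ and the derivative of $F$ at $\theta$ has norm at most $\|\theta\|$. By Lemmas~\ref{lem:plus} and~\ref{lem:local}, there is a polynomial $T_1$ such that $\bar\theta(t_0+T_1)$ is within distance $R_1$ of $\pm\theta^\circ$.

Both trajectories have norm at most $R_0\le1$ at time $t_0$. By \eqref{eq:move}, during $[t_0,t_0+T_1]$ they stay in a ball of polynomial radius. On that ball $\nabla\cL$ has a polynomial Lipschitz constant $C_1$. Gronwall's inequality and Lemmas~\ref{lem:escape} and~\ref{lem:top} give
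\[
\|\theta(t_0+T_1)-\bar\theta(t_0+T_1)\|\le2e^{C_1T_1}\bigl(\varepsilon\|\xi\|/R_0\bigr)^{\nu^4/5}.
\]
The right side is at most $R_1$ once $\log(1/\varepsilon)$ exceeds a polynomial.

\paragraph{Step 3: Convergence.}
At time $t_0+T_1$, the trajectory $\theta$ is within distance $2R_1$ of $\pm\theta^\circ$. By Lemma~\ref{lem:local}, \eqref{eq:PL} and \eqref{eq:R1}, it stays within distance $R/2$ of that point at all later times. So \eqref{eq:PL} holds from then on with $\mu'=\mu$, and the trajectory converges. Its limit lies in $\fM$ by the distance bound of Lemma~\ref{lem:local}.

It remains to choose a polynomial $T_\star$ so that $\varepsilon\le e^{-T_\star}$ meets the requirements above and $t_\varepsilon\ge t_0+T_1$. Undoing the normalization changes $T_\star$ only polynomially.
\end{proof}

\section{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}
\begin{proof}
Put $\tau=\eta T$. On any fixed ball, the gradients of the per-prompt losses are uniformly Lipschitz. They all vanish on $\fM$. Hence, for $\theta_j$ in a fixed ball and small $\tau$, the $T$ steps of one task combine to
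\begin{equation}\label{eq:step}
\theta_{j+1}=\theta_j-\tau\nabla\cL(\theta_j)+\tau u_j+\tau^2u_j',\qquad\E[u_j\mid\theta_0,\dots,\theta_j]=0,
\end{equation}
where $\nabla\cL(\theta_j)$, $u_j$ and $u_j'$ are all $O(\dist(\theta_j,\fM))$.

\paragraph{Step 1: Near the manifold.}
Suppose $\theta_{j_0}$ is within distance $3R/4$ of $\pm\theta^\circ$ and $\cL(\theta_{j_0})\le\ell$. Let $j_*$ be the first later exit time from the ball of radius $R$ around that point. For $j_0\le j<j_*$, Taylor's theorem, \eqref{eq:step} and Lemma~\ref{lem:local} give, for small $\tau$,
\[
\E[\cL(\theta_{j+1})\mid\theta_0,\dots,\theta_j]\le\bigl(1-\mu\tau+O(\tau^2)\bigr)\cL(\theta_j)\le e^{-\mu\tau/2}\cL(\theta_j).
\]
So $X_j=e^{\mu\tau(j-j_0)/2}\cL(\theta_j)\mathbf 1\{j<j_*\}$ is a nonnegative supermartingale. Moreover,
\[
\E\sum_{j_0\le j<j_*}\|\theta_{j+1}-\theta_j\|\le O(\tau)\sum_{i\ge0}e^{-\mu\tau i/4}\sqrt\ell=O(\sqrt\ell),
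\]
with a constant independent of $\tau$.

Fix $\ell$ so small that, by Markov's inequality, the sum on the left is below $R/4$ with probability at least $1-\delta/3$. On that event $j_*=\infty$ and the iterates converge. By the maximal inequality for nonnegative supermartingales, $\sup_jX_j\le3\ell/\delta$ with probability at least $1-\delta/3$. On both events the loss decays at the claimed rate, and the limit lies in $\fM$ by Lemma~\ref{lem:local}.

\paragraph{Step 2: Reaching this neighborhood.}
By the proof of Theorem~\ref{thm:main}, there is a time $\bar t$, uniform over the event \eqref{eq:event}, after which the flow has loss at most $\ell/2$ and lies within distance $R/2$ of $\pm\theta^\circ$. Put $j_0=\lceil\bar t/\tau\rceil$.

Stop the iteration when it leaves a ball containing the unit neighborhood of these flow trajectories. By Doob's inequality, the largest partial sum of the $\tau u_j$ up to time $j_0$ is $O(\sqrt\tau)$ in $L^2$. The remaining errors in \eqref{eq:step} and the discretization errors sum to $O(\tau)$. By the discrete Gronwall inequality, $\max_{j\le j_0}\|\theta_j-\theta(j\tau)\|\to0$ in probability as $\tau\to0$, uniformly over \eqref{eq:event}.

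So for small $\tau$, with conditional probability at least $1-\delta/3$, the first $j_0$ iterates are bounded and the hypothesis of Step~1 holds. Since $j_0\tau\le\bar t+1$, enlarging $C$ covers the indices $j\le j_0$.
\end{proof}

\section{Proof of Corollary~\ref{cor:reset}}\label{app:reset}
\begin{proof}
No nonzero direction $(W,0)$ or $(0,U)$ is tangent to $\fM$. So Assumption~\ref{asp:rich} gives $F(W,P^\star)\neq0$ and $F(V^\star,U)\ne0$ in $L^2$ for all nonzero $W$ and $U$. The second fact gives $\kappa_B>0$. The first gives $\E\Sigma\succ0$, since a null vector of $\E\Sigma$ is almost surely orthogonal to every $\psi_i$. The reward noise adds $\E\Sigma/n$ to $\E hh^\top$, so $\kappa_h>0$.

The modified distribution is bounded and sign-symmetric. Its loss is at least $\chi\cL/2$ and vanishes on $\fM$, so it satisfies Assumption~\ref{asp:rich}.

Let $X$ be the left side of \eqref{eq:nu} under the modified distribution. The reset prompts alone give $X\ge\sqrt{\kappa_h/2}\,\|W\|$. The modification multiplies both $\|A^\star\Sigma Uw\|$ and $\|Uw\|$ by $\sqrt\chi$, so it preserves $\kappa_B$. Hence
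\[
\sqrt{\kappa_B}\,\|Uw\|\le X+\|Wh\|\le\bigl(1+\beta\sqrt{2/\kappa_h}\bigr)X .
\]
Since $\kappa_h,\kappa_B\le\beta^2$, we obtain $(\|W\|^2+\|Uw\|^2)^{1/2}\le3\beta X/\sqrt{\kappa_h\kappa_B}$. That is, $\nu\ge\nu_0$. Finally, $\sigma=\sqrt\chi\,\sigma_0\le\nu_0^2/50$.
\end{proof}

\section{Proof of Theorem~\ref{thm:landscape}}\label{app:landscape}
\begin{proof}
Put $\iota=\max\{\|A^\star\|_\op,\sigma\}\le\un^6/200$. Let $(V,P)$ be a critical point with positive semidefinite Hessian. Write $P=sP_0+P'$ and $P^\star=P_0+P'_\star$. Then $\|P\|_w^2=s^2+\|P'\|_w^2$ and $\|P'_\star\|_w\le\sqrt2\iota$.

Let $\tilde V=[\tilde A\ \ \tilde v]$ be any value matrix. By the two sign symmetries, only two terms survive in the following inner product:
\begin{equation}\label{eq:cross}
\begin{aligned}
|\ip{F(\tilde V,P_0),F(V,P')}|&=|\ip{\tilde Ah,vh^\top p}+\ip{\tilde v\rho,A\Sigma p}|\\
&\le\bigl(|\tilde A^\top v|+|A^\top\tilde v|\bigr)\|P'\|_w .
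\end{aligned}
\end{equation}
The inequality uses Cauchy--Schwarz and \eqref{eq:upper} for matrices with one nonzero row. It holds for every $V$ and every $P'$ with zero $s$-entry.

\paragraph{Step 1: First-order conditions.}
For a unit vector $u$, criticality gives $\ip{e,F(uu^\top V,P)}=0$. Hence
\[
\un|V^\top u|\,\|P\|_w\le\|u^\top F\|\le\|u^\top y\|\le2\iota .
\]
So $|s|\|V\|_\op\le2\iota/\un$. Criticality also gives $\ip{e,F(V,P')}=0$. By \eqref{eq:cross},
\begin{align*}
\|F(V,P')\|^2&=\ip{F(V^\star,P_0)+F(V^\star,P'_\star)-sF(V,P_0),\,F(V,P')}\\
&\le\bigl(\iota+\sqrt2\iota+4\iota/\un\bigr)\|V\|\|P'\|_w .
\end{align*}
Thus $\|V\|\|P'\|_w\le7\iota/\un^3$.

\paragraph{Step 2: Second-order condition.}
At a critical point, $\ip{e,y}=\|F\|^2-\|y\|^2$. The Hessian in the direction $(tV^\star,t^{-1}P^\star)$ is nonnegative for every $t>0$, so
\[
2\bigl(\|y\|^2-\|F\|^2\bigr)\le\inf_{t>0}\bigl(t\|P\|_w+t^{-1}\|V\|\|P^\star\|_w\bigr)^2=4\|V\|\|P\|_w\|P^\star\|_w .
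\]
With $X=\|V\|\|P\|_w/\|P^\star\|_w$, this gives $\un^2\le X^2+2X$. Hence $\|V\|\|P\|_w\ge X\ge\un^2/3$. Together with Step~1, we get $\|P'\|_w\le0.105\,\un\|P\|_w$. Therefore $s\neq0$, and $Z=P'/s$ satisfies $\|Z\|_w\le0.11\un$.

\paragraph{Step 3: Optimality.}
Put $W=sV-V^\star$, $U=Z-P'_\star$ and $\varrho^2=\|W\|^2+\|U\|_w^2$. Then $\|U\|_w\le0.12\un$, and
\[
e=F(W,P_0)+F(V^\star,U)+F(W,Z).
\]
By \eqref{eq:cross}, the sum of the first two terms has squared norm at least $(\un^2-\iota)\varrho^2$. So $\|e\|\ge0.88\un\varrho$.

Criticality in the direction $(W/s,sU)$ gives $\ip{e,e+F(W,U)}=0$. So $\|e\|\le\|W\|\|U\|_w\le0.12\un\varrho$. Hence $\varrho=0$. Since $\kappa>0$, this means $(V,P)\in\fM$.

\paragraph{Step 4: Dynamics.}
Along any trajectory the loss is bounded, and therefore so is $\|V\|\|P\|$. Since $\|V\|^2-\|P\|^2$ is conserved, the trajectory is bounded. We now use two published results.
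\begin{itemize}
\item A bounded gradient-flow trajectory of a real-analytic function converges to a critical point \citep{loj}.
\item For a $C^1$ map with everywhere invertible Jacobian, consider the fixed points at which the Jacobian has an eigenvalue of modulus greater than one. The set of points whose iterates converge to such a fixed point is Lebesgue null \citep{lee}.
\end{itemize}
Apply the second result to the time-one map of the flow. By Steps~1--3, almost every trajectory converges to a point of $\fM$. The loss is invariant under $(V,P)\mapsto(c^{-1}V,cP)$, so Lemma~\ref{lem:local} gives a PL inequality near every point of $\fM$. Exponential convergence follows from \eqref{eq:PL}.
\end{proof}

\section{Proof of Proposition~\ref{prop:random}}\label{app:random}
\begin{proof}
(i) Boundedness and $\E\tilde w\tilde w^\top\succ0$ are immediate. The other two excitation conditions follow from Lemma~\ref{lem:excite}(b).

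Take a normal direction with both blocks nonzero, and normalize each block. The result lies in the compact set
\[
\{(W,U):\|W\|=\|U\|=1,\ \ip{W,V^\star}\ip{U,P^\star}\ge0\}.
\]
On this set, the correlation of $F(W,P^\star)$ and $F(V^\star,U)$ is continuous. If it equals $-1$, then Lemma~\ref{lem:excite}(c) makes $W$ and $U$ multiples of $V^\star$ and $P^\star$ with opposite signs, which is impossible in this set. So the correlation is bounded away from $-1$.

(ii) The first window has weight $1/T$, so (i) gives nondegeneracy. Negating $\phi$ and $w^{(0)}$ negates every $w^{(t)}$ and leaves the trajectory law unchanged. This gives sign symmetry. Next,
\[
|w^{(t+1)}|\le(1+2\alpha d)|w^{(t)}|+\alpha M\sqrt d .
\]
This gives boundedness. For $\alpha\le\omega\le1$, it also gives $|w^{(t)}|\le C\omega$ in all $T$ windows, with $C$ independent of $\alpha$ and $\omega$. If $T=1$, that bound holds for every $\alpha$.

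The $\epsilon$-greedy policy is invariant under positive scaling of $w$. So in the first window, the law of $(\hS,w/\omega)$ does not depend on $\omega$. Lemma~\ref{lem:excite}(c) with $P'=P_0$ then gives $c>0$, independent of $\alpha$ and $\omega$, such that
\[
\|Wh+\bar\alpha^{-1}A^\star\Sigma Uw\|^2\ge\frac cT\bigl(\|W\|^2+\omega^2\|U\|^2\bigr).
\]
Take $\beta$ to be an almost sure bound on $\|\hS\|_\op$. Since $\|Uw\|\le C\omega\|U\|$, the constant $\nu$ is bounded below uniformly in $\omega$. Meanwhile $\sigma\le C\omega$. So Assumption~\ref{asp:dom}(2) holds for small $\omega$.

(iii) For $T=1$, the rewards are symmetric and independent of the state-action path, the features and $w$. Lemma~\ref{lem:excite}(b) provides $\beta$ and $\un$ independent of $d$ and $\omega$. Finally, $\|A^\star\|_\op/\bar\alpha=d^{-1/2}$ and $\sigma=\omega\sqrt{d/3}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fail}}\label{app:fail}
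\begin{proof}
By rescaling parameters and time, we may take $\alpha=1$. Write $h=\zeta\bar h$, $\rho=\zeta^2\bar\rho$ and $w=\omega\bar w$. The tuple $(\Sigma,\bar h,\bar\rho,\bar w)$ is independent of $\zeta$, and its law does not depend on $\pi,M,\omega$. Both sign symmetries hold. By Lemma~\ref{lem:excite}(b), $\bar\Gamma:=\E\bar h\bar h^\top\succ0$.

The distribution is also invariant under signed permutations of the $d$ coordinates of $\phi$ and $w$. Hence $A^\star\bar\Gamma A^{\star\top}$ and $\E yy^\top$ are multiples of the identity, and
\[
\E[\bar\rho A^\star\Sigma B^\star\bar w\bar w^\top]=-c_1I,\qquad\E[\bar\rho^2\bar w\bar w^\top]=c_2I
\]
with $c_2>0$.

We claim that $c_1>0$. Relabel the actions at each state by the rank of their value. The transition rows are independent and identically distributed, so the sequence of states and ranks is independent of $(\phi,\bar w)$. The rank has the same law at every time, and the ordered values have the same law at every state. So the values $Q_i=\bar w^\top\phi_i$ are identically distributed. Taking traces gives
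\[
dc_1=\frac1{3n}\sum_{i=0}^{n-1}\E[Q_i^2-\gamma Q_iQ_{i+1}]\ge\frac{1-\gamma}3\,\E Q_0^2>0 .
\]
Fix $\bar\omega$ with $c_1\bar\omega^2>\|A^\star\bar\Gamma\|$.

\paragraph{Step 1: The loss on $\cE_-$.}
On $\cE_-$,
\begin{equation}\label{eq:minus}
\cL=\cL(0)-\pi M^2v^\top\bigl(A^\star\bar\Gamma p-c_1\omega^2q\bigr)+\frac{\pi M^2}2|v|^2\bigl(p^\top\bar\Gamma p+c_2M^2\omega^2|q|^2\bigr).
\end{equation}
For $v\ne0$, this is strictly convex in $(p,q)$, with minimizer
\begin{equation}\label{eq:trap}
p=\frac{A^{\star\top}v}{|v|^2},\qquad q=-\frac{c_1v}{c_2M^2|v|^2}.
\end{equation}
The resulting value $\cL^\dagger<\cL(0)$ does not depend on $v$, because $A^\star\bar\Gamma A^{\star\top}$ is scalar. So $\cL^\dagger$ is the minimum of $\cL$ on $\cE_-$. The output there is always parallel to $v$, and $\E yy^\top$ is scalar. Thus $\cL^\dagger\ge(1-1/d)\cL(0)$.

The balanced points of the form \eqref{eq:trap} make up a compact set $\mathcal C$, on which $|v|^4=1+c_1^2/(c_2^2M^4)$. By \eqref{eq:minus}, a balanced trajectory in $\cE_-$ is bounded. If its loss is below $\cL(0)$, its limit points are balanced critical points with $v\ne0$. It therefore approaches $\mathcal C$.

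\paragraph{Step 2: Stability in the remaining directions.}
For $\theta_-\in\cE_-$ and $\theta_+=(A,s,B)\in\cE_+$, \eqref{eq:parity} gives
\begin{equation}\label{eq:stab}
\cL(\theta_-+\theta_+)\ge\cL(\theta_-)+\mathcal Q_{\theta_-}(\theta_+),\qquad
\mathcal Q_{\theta_-}(\theta_+):=\ip{f_--y,f_+}+\tfrac12\|f_\times\|^2 .
\end{equation}
By the symmetry of the rewards, this quadratic form equals
\begin{align*}
&\tfrac12\|A\Sigma p+sv\rho\|^2+\tfrac12\|Ahq^\top w+vh^\top Bw\|^2\\
&\qquad+s\ip{(vp^\top-A^\star)h,Ah}+\ip{v\rho q^\top w-A^\star\Sigma B^\star w,A\Sigma Bw}.
\end{align*}
Take $\theta_-\in\mathcal C$ and use the coordinates $\hat s=\sqrt\pi M^2s$ and $\hat B=M\omega B$. Let $M\to\infty$ with $\pi$ fixed. Since $q=O(M^{-2})$, we have $\|Ahq^\top w\|=O(\|A\|/M)$, and the last term is $O(\|A\|\|\hat B\|/M)$. So, uniformly over $\mathcal C$ and $\omega\le\bar\omega$, the form converges to
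\begin{align*}
&\tfrac12\|A\Sigma p\|^2+\tfrac12\hat s^2\,\E\bar\rho^2+\tfrac\pi2\|\bar h^\top\hat B\bar w\|^2\\
&\qquad+\sqrt\pi\,\hat s\Bigl(\E[\bar\rho\,v^\top A\Sigma p]+\ip{A,(vp^\top-A^\star)\bar\Gamma}\Bigr),
\end{align*}
where now $|v|=1$ and $p=A^{\star\top}v$.

By Lemma~\ref{lem:excite}(b) for $\pi=M=1$, the first line is at least $c(\|A\|^2+\hat s^2+\pi\|\hat B\|^2)$. The second line is at most $C\sqrt\pi|\hat s|\|A\|$ in absolute value. Neither $c$ nor $C$ depends on $\pi$. Fix $\pi$ so small that the limit is positive definite. Then, for all large $M$ and all $\omega\le\bar\omega$, the form $\mathcal Q_{\theta_-}$ is positive definite at every $\theta_-\in\mathcal C$.

\paragraph{Step 3: Proof of (i).}
By continuity and \eqref{eq:stab}, $\cL\ge\cL^\dagger$ on a compact neighborhood $\mathcal U$ of $\mathcal C$, with equality only at minimizers in $\cE_-$. So the points of $\mathcal C$ are non-global local minima. The function
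\[
\Phi=\cL-\cL^\dagger+\bigl(\|V\|^2-\|P\|^2\bigr)^2
\]
does not increase along the flow. On $\mathcal U$ it is nonnegative and vanishes exactly on $\mathcal C$. Hence
\[
\mathcal O=\{\theta\in\operatorname{int}\mathcal U:\Phi(\theta)<\min\nolimits_{\partial\mathcal U}\Phi\}
\]
is an open, forward-invariant neighborhood of $\mathcal C$. The loss is nonincreasing, so every trajectory that ever enters $\mathcal O$ satisfies \eqref{eq:stuck}.

\paragraph{Step 4: Proof of (ii).}
Let $\omega=\bar\omega$. By \eqref{eq:minus}, the largest eigenvalue of $-\nabla^2\cL(0)$ on $\cE_-$ is at least $\pi M^2c_1\bar\omega^2$. On $\cE_+$,
\[
\ip{F,y}=\pi M^2s\ip{A,A^\star\bar\Gamma}+\ip{A\Sigma Bw,A^\star\Sigma B^\star w}.
\]
So the largest eigenvalue there is at most $\pi M^2\|A^\star\bar\Gamma\|+O(1)$ as $M\to\infty$. Fix $M$ so large that Step~2 applies and the top eigenspace lies in $\cE_-$.

Rescale time so that Lemma~\ref{lem:escape} applies. Let $\theta(0)=\varepsilon\xi$ with $\Pi\xi\ne0$, which holds almost surely. The point $z=R_0\Pi\xi/\|\xi\|$ does not depend on $\varepsilon$. Let $\mathcal K$ be the compact set of balanced points of $\cE_-$ within distance $\|z\|^3/(4\lambda_1)$ of $z$. On $\mathcal K$,
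\[
\cL=\cL(0)-\tfrac12\lambda_1\|z\|^2+O(\|z\|^4),
\]
which is below $\cL(0)$ if $R_0$ is small. By Step~1, every trajectory from $\mathcal K$ enters $\mathcal O$.

The set of points whose trajectory enters $\mathcal O$ is open, so it contains a neighborhood of $\mathcal K$. By Lemma~\ref{lem:escape}, $\bar\theta(t_0)\in\mathcal K$ and $\|\theta(t_0)-\bar\theta(t_0)\|\to0$ as $\varepsilon\to0$. So for almost every $\xi$, \eqref{eq:stuck} holds for all sufficiently small $\varepsilon$. Dominated convergence completes the proof.
\end{proof}

\end{document}
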